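# Mergeable Summaries for Covariate Adjustment Need Nearly Quadratic Size or Superpolynomially Many Samples

Claude

*Autonomous unpublished manuscript*

## Abstract

Memory-limited estimators of the average treatment effect (ATE) either update one state sequentially or merge summaries of separate pieces of the data. We prove that the second design can be superpolynomially weaker, even for i.i.d. data with strict overlap and a correctly specified logistic outcome model. Fix a small $\gamma>0$, and consider $d$ covariates in the unit ball with coefficients of norm at most $d^{1/2+\gamma}$. One sequential pass estimates the ATE from $O(d^{1+2\gamma})$ samples using $O(d\log d)$ bits. Every mergeable summary of $d^{2-\gamma}$ bits needs $d^{\Omega(\log d/\log\log d)}$ samples merely to find the sign of an effect of magnitude at least $0.1$. The summary may use arbitrary encodings, shared randomness and unlimited computation. The exponent two is sharp, since covariate balancing on a subsample needs only $O(d^2\log^2d)$ bits. The lower bound also holds for fitting logistic regression itself. Our proof shows that, on a suitable family of distributions, every small summary behaves like a small coreset, and applies this repeatedly along the merge tree.

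## 1. Introduction

Estimating a treatment effect from observational data requires adjusting for covariates. When the records cannot all be stored, the adjustment must be computed from a compressed state. Luo et al. (2024) update parametric estimators one batch after another. Ren et al. (2026) instead compress blocks of data into discrepancy-based coresets, merge them in a binary tree, and balance covariates on the result.

Mergeability is attractive because time periods or hospitals can be summarized separately and combined on demand. Its apparent cost is space. A sequential estimator may hold a single coefficient vector, whereas a coreset holds many feature vectors. One would hope that a better compression rule removes this gap, at least when the data are stationary and plentiful.

The usual lower-bound methods do not address this hope. No single merge is a bottleneck, because either half of a large i.i.d. sample already determines the answer. Streaming lower bounds do not help either, because the sequential problem is easy.

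We show that the gap cannot be removed for logistic outcomes, the standard model for binary endpoints. With $B$ bounding the coefficient norm, Table 1 gives the picture.

*Table 1. Resources for constant ATE accuracy when $B=d^{1/2+\gamma}$.*

| Design | Bits | Samples |
|---|---|---|
| Sequential pass | $O(d\log d)$ | $O(d^{1+2\gamma})$ suffice |
| Mergeable subsample with balancing | $O(d^2\log^2d)$ | $O(d\log d)$ suffice |
| **Any mergeable summary** | at most $d^{2-\gamma}$ | $d^{\Omega(\log d/\log\log d)}$ **are necessary** |

The paper makes three contributions. 1) We prove the last row, which identifies $d^{2\pm o(1)}$ as the size of mergeable summaries at polynomial sample sizes. For much larger $B$, the sample bound grows to $\exp(d^{\Omega(1)})$. 2) We deduce that subquadratic mergeable summaries cannot fit logistic regression noticeably better than a constant predictor from polynomially many samples. 3) We give a reduction from arbitrary summaries to coresets that works even when a summary can store many raw observations.

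## 2. Related Work

**Mergeable summaries.** Agarwal et al. (2013) formalized mergeability. Merge-and-reduce is the standard way to maintain discrepancy-based coresets (Karnin & Liberty, 2019; Ren et al., 2026). Feldman et al. (2006) showed that streaming algorithms for total symmetric functions can be made mergeable, and separated the two models on worst-case promise problems. Price & Xun (2024) separated them for PCA on adversarial data. The worst-case coreset lower bounds of Munteanu et al. (2018) for logistic regression also bind sequential algorithms.

Our separation concerns i.i.d. data from a well-specified convex model. It persists for every polynomial sample size.

**Information-constrained learning.** Quadratic and nearly quadratic memory bounds are known for parity learning (Raz, 2018; Garg et al., 2018) and non-Gaussian component analysis (Pensia et al., 2026). Those problems are hard for streams as well. The closest earlier result is that of Dagan & Feldman (2020), who proved exponential sample bounds for learning large-margin halfspaces non-interactively, with messages much shorter than one example.

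Here a message can hold almost $d$ examples, and a merge tree can simulate several adaptive steps. We must rule out both uses of the summary.

**Origins of the techniques.** Hiding the location of a heavy atom by matching moments with a light tail is due to Dagan & Feldman (2020). Hidden directions with Legendre corrections appear in Diakonikolas et al. (2017). Separating a few heavily described coordinates from the others follows the spirit of Unruh (2007) and Göös et al. (2016). Lemma 4.3 is related to the inner-product anticoncentration theorem of Chakrabarti & Regev (2012). The two upper bounds in Table 1 use standard arguments.

## 3. Problem Formulation and Notation

We observe i.i.d. units $(X,A,Y)$ with $X\in\mathbb R^d$ and $A,Y\in\{0,1\}$, and assume ignorability and consistency. Write $\sigma(t)=1/(1+e^{-t})$. The model $\mathcal P(d,B)$ consists of all laws with $\|X\|_2\le1$ and

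$$
\tfrac14\le\Pr(A=1\mid X)\le\tfrac34,\qquad r_a(X):=\mathbb E[Y\mid X,A=a]=\sigma(\langle\theta_a,X\rangle),\quad\|\theta_a\|_2\le B.
$$

The target is $\mathrm{ATE}=\mathbb E[r_1(X)-r_0(X)]$.

**Merge-tree schemes.** A scheme of size $S$ places one unit at each of the $n$ leaves of a binary tree. Each leaf maps its unit to $S$ bits. Each internal node maps the strings of its children to $S$ bits, and the output is a function of the root's string. The maps may be any measurable functions, may differ between nodes, and may use free shared randomness.

A tree is *balanced* if its depth is $\lceil\log_2n\rceil$. A mergeable summary must work on every tree, so a lower bound for balanced trees applies to it. This covers linear sketches and merge-and-reduce coresets, with random features stored at no charge.

**Notation.** Logarithms are natural unless marked, and $[N]=\{1,\dots,N\}$. For a signed measure, $\|\mu\|$ is the total mass of $|\mu|$. Distances between measures use this norm. Throughout, $\gamma\in(0,1/2]$ is fixed and $d$ is sufficiently large.

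## 4. Methodology

**Overview.** The hard distribution contains unit vectors $u_1,\dots,u_D$, called keys, and the sign of the ATE is hidden behind all of them. Each observation carries information about every key. However, a summary cannot compress information about later keys until it has learned the earlier ones. It can only keep about $S/d$ observations intact. Learning a key takes about $d$ observations, so the tree must grow by a polynomial factor to advance a constant number of keys.

**Parameters.** Assume

$$
S\le d^{2-\gamma},\qquad d^{1/2+\gamma}\le B\le\exp(d^{\gamma/200}).\tag{1}
$$

Set

$$
m=\lceil\log B\log d\rceil,\quad R=\Big\lfloor\frac{\log(B/\sqrt d)}{20\log m}\Big\rfloor,\quad D=2R+2,\quad k=\Big\lfloor\frac{d-1}D\Big\rfloor,\quad\epsilon=m^{-8}.
$$

Let $\lambda=\gamma/7$, let $K$ be the largest power of two not exceeding $k^\lambda$, and put $\ell=\lceil k^{1-5\lambda}\rceil$ and $\Lambda=K\ell m$. Using $m=O(\log^2B)$ and $B/\sqrt d\ge B^\gamma$, substitution gives

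$$
\begin{gathered}
S\le k^{2-6\lambda},\qquad m\le k^{\lambda/20},\qquad\Lambda=o(k),\\
\log B+D+R\log K=o(m),\qquad4\sqrt d\,m(2/\epsilon)^D\le B.
\end{gathered}\tag{2}
$$

### 4.1. Construction of the Hard Distributions

We first build a channel that almost always transmits its input, although its low-order moments reveal nothing about that input. Let $h=1/(4m)$, $\tau=1/(16m^3)$ and $\mathcal I=[\tau,\tau+h]$.

**Lemma 4.1** (Moment-hiding channel). *For $|o|\le m$ there is a probability density $\kappa(o,\cdot)$ on $\mathcal I$, with values in $[\frac1{2h},\frac3{2h}]$, such that the moments of order less than $m$ of*

$$
(1-\tfrac1m)\,\delta_{\epsilon o}+\tfrac1m\,\kappa(o,\cdot)
$$

*do not depend on $o$.*

*Proof.* Let $p_l$ be the Legendre polynomials and $x(s)=1-2(s-\tau)/h$. Define

$$
\kappa(o,s)=\frac1h\Big[1-(m-1)\sum_{l<m}(2l+1)\big(p_l(x(\epsilon o))-p_l(x(0))\big)p_l(x(s))\Big].
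$$

By orthogonality, the mixture integrates any polynomial $q$ of degree less than $m$ to $(1-\frac1m)q(0)+\frac1{mh}\int_{\mathcal I}q$. This gives the moment claim and $\int\kappa=1$.

Both $x(\epsilon o)$ and $x(0)$ lie in $[1,1+m^{-2}]$, at distance at most $8m^{-6}$. We have $|p_l|\le1$ on $[-1,1]$ and $|p_l(x)|\le(x+\sqrt{x^2-1})^l$ for $x\ge1$. Thus $|p_l|\le e^2$ on $[-1,1+m^{-2}]$, and Markov's polynomial inequality gives $|p_l'|\le e^2m^2$ there. The bracket therefore differs from $1$ by at most $60/m\le1/2$. $\square$

**The chain.** Draw the secret $\omega=(u_1,\dots,u_D,b)$ uniformly from $(\mathbb S^{k-1})^D\times\{\pm1\}$. Given $\omega$, units are generated independently as follows.

Draw independent fair variables $A\in\{0,1\}$ and $\zeta\in\{\pm1\}$. Draw $o_{D+1}$ with magnitude uniform on $[1,2]$. If $A=1$, its sign is $\zeta$. If $A=0$, its sign equals $b$ with probability $3/4$, independently of $\zeta$. Then, for $j=D,\dots,1$:

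1. *Refresh.* If $|o_{j+1}|>m$, or if an independent event of probability $e^{-m}$ occurs, draw $o'$ from $U=\mathrm{Unif}[-m,m]$. Otherwise set $o'=o_{j+1}$.
2. *Transmit.* With probability $1-1/m$, set $s_j=\epsilon o'$. Otherwise draw $s_j$ so that $\zeta s_j\sim\kappa(\zeta o',\cdot)$, and call $j$ a *stop*.
3. *Mask.* Draw $g_j\sim\mathcal N(0,I_k)$, and set $t_j=\langle u_j,g_j\rangle$ and $o_j=s_j-t_j$.

The *level-$j$ unit* is $Z^{(j)}=(g_j,\dots,g_D,o_j,A,\zeta)$, with law $P_j^\omega$. The levels form a Markov chain. The transition from level $j+1$ to level $j$ uses the secret only through $u_j$.

The observed covariate is $X=(g_1,\dots,g_D,o_1)/(2\sqrt d)$, padded with zeros. The outcome is $\mathbf 1\{\zeta=1\}$ for treated units and an independent fair bit for controls.

**Lemma 4.2** (Logistic realization). *For every $\omega$, this law of $(X,A,Y)$ is within $O(De^{-m})$ of a law $\widetilde P^\omega\in\mathcal P(d,B)$ with $b\cdot\mathrm{ATE}\ge0.1$.*

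*Proof.* See Appendix A. $\square$

### 4.2. From Arbitrary Summaries to Coresets

The next lemma says that $\langle u,g\rangle$ has a very smooth density even after about $k$ bits have been revealed about each vector.

**Lemma 4.3** (Smoothness of inner products). *Let $u$ be uniform on $\mathbb S^{k-1}$ and let $g\sim\mathcal N(0,I_k)$ be independent. Let $|\alpha(u)|\le1$ and $0\le\beta(g)\le1$. Suppose $\chi$ is supported on an interval of length two and is orthogonal to all polynomials of degree less than $m$. Then*

$$
\big|\mathbb E[\alpha(u)\beta(g)\chi(\langle u,g\rangle)]\big|\le e^{-3m}\|\chi\|_1\,(\mathbb E|\alpha|+e^{-k})(\mathbb E\beta+e^{-k}).
$$

*Proof.* See Appendix B. $\square$

**Definition 4.4** (Coreset form). Consider measures on triples consisting of a message $M$, an index set $I$, and level-$j$ units $z_I$. A family of such measures has *level-$j$ coreset form* if

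$$
\nu^\omega(M,I,dz_I)=F_{M,I}(z_I)\,(P_j^\omega)^{\otimes I}(dz_I),
$$

where $F_{M,I}\ge0$ depends on $\omega$ only through $u_1,\dots,u_{j-1}$.

In this form, all dependence on the remaining secret passes through the units in $I$.

Since $\kappa\ge1/(2h)$, we may implement step 2 so that, on an independent event of probability $1/(2m)$, the variable $\zeta s_j$ is uniform on $\mathcal I$. On this event the unit is *erased at level $j$*.

**Lemma 4.5** (Coreset extraction). *Fix $j<D$ and $N\le K\ell$. Let $F_M\ge0$, indexed by at most $2^S$ messages, be functions of $N$ level-$j$ units with $\sum_MF_M\le1$. Suppose they depend on $\omega$ only through $u_1,\dots,u_{j-1}$, and vanish if any unit has $|o_j|>m$.*

*Let $\mathsf P^\omega$ be the measure obtained by generating $N$ independent chains and giving message $M$ weight $F_M$. Put $\mathsf P=\mathbb E_\omega\mathsf P^\omega$. There is a set $H\subseteq[N]$, determined by $F$, $M$, the level-$j$ units and their erasure indicators, such that:*

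*(i) $\mathsf P(|H|>\ell)\le e^{-m}\|\mathsf P\|+e^{-\Lambda}$. If there are only two messages, then $\mathsf P(H\ne\emptyset)\le e^{-\Lambda}$.*

*(ii) For $\omega$ outside a set of probability $e^{-k/8}$, the $\mathsf P^\omega$-law of $(M,H,Z_H^{(j+2)})$ is within $e^{-m}\|\mathsf P^\omega\|+e^{-k/8}$ of a family in level-$(j+2)$ coreset form.*

*Proof.* See Appendix C. $\square$

The two keys used in this step have different roles. The key $u_j$ hides which units are erased, and this forces $H$ to be small. The key $u_{j+1}$ lets Lemma 4.3 remove the influence of all other units. Applying the lemma once every $\log_2K$ levels of the tree gives the following.

**Proposition 4.6** (Depth bound). *On i.i.d. data from $\widetilde P^\omega$, with $\omega$ uniform, every scheme of size $S$ and depth at most $R\log_2K$ outputs $b$ with probability at most $1/2+o(1)$.*

*Proof.* See Appendix D. $\square$

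### 4.3. Sequential and Mergeable Upper Bounds

**Proposition 4.7** (Upper bounds). *For $B\ge2$, uniformly over $\mathcal P(d,B)$:*

*(i) A sequential algorithm with $O(d\log(dBn))$ bits has expected absolute ATE error $O(B^{1/2}n^{-1/4})$.*

*(ii) For every $v\le n$, a scheme of size $O(vd\log(dBv))$ has expected absolute error $O(\sqrt{d\log(Bv)/v})$ on every tree.*

*Proof.* See Appendix E. $\square$

### 4.4. Overall Result

**Theorem 4.8** (Price of mergeability). *Assume (1). There is a prior on $\mathcal P(d,B)$, supported on laws with $|\mathrm{ATE}|\ge0.1$, with the following property. If*

$$
\log n\le\frac{\gamma\,\log d\,\log(B/\sqrt d)}{300\log\log B},\tag{3}
$$

*then every scheme of size $S$ on a balanced tree with $n$ leaves finds the sign of the ATE with probability at most $1/2+o(1)$.*

*Proof.* We have $\log m\le2\log\log B+O(1)$ and $\log K\ge(1-o(1))\frac\gamma7(1-\frac\gamma{200})\log d$. Hence $R\log K$ is at least $1.05$ times the right side of (3). Apply Lemma 4.2 and Proposition 4.6. $\square$

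Taking $B=d^{1/2+\gamma}$ in Theorem 4.8 and Proposition 4.7 gives Table 1. Taking $B=\exp(d^{\gamma/200})$ gives a sample bound of $\exp(\Omega(d^{\gamma/200}))$.

**Corollary 4.9** (Logistic regression). *Assume (1) and (3), and fix $\delta>0$. Consider a scheme of size $S$ on a balanced tree that receives i.i.d. pairs $(X,Y)$ and outputs $\hat\theta$ with $\|\hat\theta\|_2\le B$. There is a well-specified logistic law, with $\|X\|_2\le1$ and $\|\theta\|_2\le B$, whose optimal expected log loss is $o(1)$, but on which the expected log loss of $\hat\theta$ exceeds $\log2-\delta$ with probability $1-o(1)$.*

*Proof.* See Appendix F. $\square$

*Remark.* The theorem also covers schemes with one balanced tree per treatment arm, as in Ren et al. (2026), with $S$ the size of the whole buffer (Appendix F). It does not assert a lower bound for their bounded-coefficient integral class. It shows that no choice of features, halving rule or balancing weights gives that architecture a guarantee over $\mathcal P(d,B)$ with $d^{2-\gamma}$ bits and polynomially many samples.

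## 5. Conclusion

For logistic covariate adjustment at polynomial sample sizes, mergeability raises the memory requirement from at most nearly linear to nearly quadratic. Plain subsampling therefore has the optimal memory exponent among mergeable methods. Our results are asymptotic and concern one upward pass through the tree. The exact sample complexity below the quadratic threshold remains open, as does the effect of broadcasting interim estimates back to the leaves.

## A. Proof of Lemma 4.2

Condition the Gaussian blocks on $\sum_j\|g_j\|_2^2\le2d$ and $\max_j|t_j|\le m/2$, and omit every refresh. Then $|o_j|\le m$ for all $j$, and $\|X\|_2\le1$. Gaussian tail bounds show that these changes move the law by $O(De^{-m})$.

**Outcome model.** Put $\xi=o_1+\sum_j\epsilon^{j-1}t_j$. If there is no stop, telescoping gives $\xi=\epsilon^Do_{D+1}$. If the smallest stop is $j$, it gives

$$
\xi=\epsilon^{j-1}\Big(s_j+\sum_{i>j}\epsilon^{i-j}t_i\Big).
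$$

Here $\zeta s_j\ge\tau$, and the sum has magnitude at most $\epsilon m\le\tau-\epsilon$. Thus $|\xi|\ge\epsilon^D$ always. Moreover, $\xi$ has sign $\zeta$ whenever there is a stop or $A=1$.

Set $\theta_0=0$ and

$$
\theta_1=2\sqrt d\,m\epsilon^{-D}(u_1,\epsilon u_2,\dots,\epsilon^{D-1}u_D,1).
$$

By (2), $\|\theta_1\|_2\le B$. Also $\langle\theta_1,X\rangle=m\epsilon^{-D}\xi$ has magnitude at least $m$. Draw the potential outcomes from these logistic models, independently of $A$ given $X$. This moves the observed law by a further $O(e^{-m})$ and defines $\widetilde P^\omega$.

**Overlap.** The blocks and the stop pattern are independent of each other and of $A$. Given the blocks, $\xi$ determines $X$. Given also that the smallest stop is $j$, the density of $s_j$ in either arm lies between $\frac1{4h}$ and $\frac3{4h}$ on $\mathcal I\cup(-\mathcal I)$ and vanishes elsewhere. With no stop, the two densities of $o_{D+1}$ are within a factor of two. The covariate density ratio between arms is therefore in $[1/3,3]$, and the propensity score is in $[1/4,3/4]$.

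**Effect size.** The sign of $\xi$ is fair except for controls with no stop. Hence

$$
\mathrm{ATE}=\tfrac b8(1-1/m)^D+O(e^{-m})=b/8+o(1).\qquad\square
$$

## B. Proof of Lemma 4.3

Divide $\alpha$ by $\mathbb E|\alpha|+e^{-k}$ and $\beta$ by $\mathbb E\beta+e^{-k}$. Both now have $L^1$ norm at most $1$ and supremum at most $e^k$. Define

$$
\psi(g)=\mathbb E_u[\alpha(u)e^{i\xi\langle u,g\rangle}],\qquad\varphi(\xi)=\mathbb E_g[\beta(g)\psi(g)].
$$

Let $k'=k-2$ and $q=k'/(m+2)\ge2$. Hölder's inequality gives $|\varphi(\xi)|^q\le e^k\,\mathbb E|\psi(g)|^q$.

The first $k'$ coordinates of $u$ are uniform on the unit ball of $\mathbb R^{k'}$, whose volume is at least $(4/k')^{k'/2}$. Fix the last two coordinates of $g$ and call the others $\bar g$. Then $\psi(g)=\hat f(\xi\bar g/2\pi)$, where $\hat f(y)=\int f(x)e^{2\pi i\langle x,y\rangle}dx$ and the complex function $f$ satisfies

$$
\|f\|_1\le1,\qquad\|f\|_\infty\le e^k(k'/4)^{k'/2}.
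$$

The sharp Hausdorff–Young inequality (Beckner, 1975) states that $\|\hat f\|_q\le(p^{1/p}/q^{1/q})^{k'/2}\|f\|_p$ for $q\ge2$ and $1/p+1/q=1$. Since $p^{q/p}\le e$ and $\|f\|_p^q\le\|f\|_\infty$, it gives $\|\hat f\|_q^q\le(e/q)^{k'/2}\|f\|_\infty$. Bounding the density of $\bar g$ by $(2\pi)^{-k'/2}$, we obtain

$$
|\varphi(\xi)|^q\le e^{2k}\Big(\frac{\pi ek'}{2q\xi^2}\Big)^{k'/2}.
$$

Consequently $|\varphi(\xi)|\le\min\{1,(\xi_0/|\xi|)^{m+2}\}$ with $\xi_0=C\sqrt m$ for an absolute constant $C$.

By Fourier inversion, the law of $\langle u,g\rangle$ weighted by $\alpha\beta$ has a signed density $\rho$ with $\|\rho^{(m)}\|_\infty\le\xi_0^{m+1}$. Expand $\rho$ about the midpoint of the interval supporting $\chi$. The Taylor polynomial contributes zero, so

$$
\Big|\int\chi\rho\Big|\le\|\chi\|_1\,\xi_0^{m+1}/m!\le e^{-3m}\|\chi\|_1.\qquad\square
$$

## C. Proof of Lemma 4.5

Fix $u_1,\dots,u_{j-1}$. All estimates are uniform in these keys and can be averaged over them afterwards.

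**Step 1: Likelihood of one unit.** Let $Q$ be the law of a level-$j$ unit with independent components: Gaussian blocks, $o_j\sim U$, and fair $A,\zeta$. Given $\omega,A,\zeta,g_{j+1},\dots,g_D$, let $f^0$ and $f^1$ be the subdensities of $s_j$ on the erased and non-erased events. They vanish outside $[-\frac1{2m},\frac1{2m}]$ and do not depend on $u_j$. Also $\int f^0=\frac1{2m}$.

On $\{|o_j|\le m\}$, the corresponding densities relative to $Q$ are

$$
L^0=2mf^0(o_j+t_j),\qquad L^1=2mf^1(o_j+t_j).
$$

The function $L^0$ does not involve $g_{j+1}$, and it uses the secret only through $u_j$.

Let $f$ be the density of $s_{j+1}$ given $\omega,A,\zeta,g_{j+2},\dots,g_D$, and write $t=t_{j+1}$. Relative to $U$, the refreshed input at level $j$ has density

$$
p(o)=e^{-m}+(1-e^{-m})\Big[2mf(o+t)+1-\int_{-m}^mf(o'+t)\,do'\Big].\tag{4}
$$

The transmit step is a positive linear operation on $p$. Hence $L^1=\int p\,d\vartheta$ for a positive measure $\vartheta$ determined by $o_j+t_j$ and $\zeta$, of mass $c\le1/\epsilon+2/h\le B$.

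Let $\bar f$ be the output density of the transmit step when its input has law $U$. Define $\bar L\ge0$ by replacing $f$ with $\bar f$ in (4). Then $\bar L$ uses the secret only through $u_j,u_{j+1}$. By Lemma 4.1, $\chi=f-\bar f$ satisfies the hypothesis of Lemma 4.3, with $\|\chi\|_1\le2$. Equation (4) gives two facts:

- $L^1\ge e^{-m}c$.
- As a function of $t$, $L^1-\bar L$ is a signed mixture of translates of $\chi$ with total weight at most $4mc$. Neither $\chi$ nor the mixing measure involves $u_{j+1}$ or $g_{j+1}$.

Each level turns a density bound $x$ into at most $(x+1)/\epsilon$. Thus $L^0,L^1,\bar L\le2m(2/\epsilon)^D\le B$.

**Step 2: Definition of $H$.** Let $z=(z_1,\dots,z_N)$ be the level-$j$ units, and let $J$ be the set of non-erased indices. The density of $(M,J,z)$ under $\mathsf P^\omega$ is

$$
F_M(z)\prod_{i\notin J}L^0(z_i)\prod_{i\in J}L^1(z_i).
$$

So every event $\mathcal E$ determined by $(M,J,z)$ satisfies

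$$
\mathsf P(\mathcal E)\le B^N\sum_{M,J}\int F_M\mathbf 1_{\mathcal E}\,dQ^{\otimes N}.\tag{5}
$$

We will use $N(4B)^{N+1}\le e^{o(\Lambda)}$ and $\Lambda=o(k)$ to absorb union bounds.

Let $y_i$ denote the block $g_{j+1}$ of unit $i$. For $V\subseteq[N]$, let $F_M^V$ be the Gaussian average of $F_M$ over all $y_i$ with $i\notin V$. For $i\in V$, put

$$
\rho_i^V=F_M^V/F_M^{V\setminus\{i\}}.
$$

Set this ratio to zero if its denominator is zero, in which case the numerator vanishes almost everywhere. Its Gaussian integral over $y_i$ is at most $1$. Define

$$
H=\{i\in J:\rho_i^J>e^{k/2}\}.
$$

For fixed $M,J,i$, the event $i\in H$ has $Q^{\otimes N}$-probability at most $e^{-k/2}$. Together with (5), this proves the two-message statement in (i).

**Step 3: Reduction to pivotal indices.** Put $V_i=(J\cap[i-1])\cup\{i,\dots,N\}$, and call $i$ *pivotal* if $\rho_i^{V_i}>e^{k/4}$. Given $M$ and $z$, this property depends only on the erasures before $i$.

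Fix $M,J$ and $i\in J$, and let $\mathcal E$ be the event that $i\in H$ is not pivotal. Since $J\subseteq V_i$, it does not involve the blocks $y_{i'}$ with $i'\notin V_i$. On it, $\rho_i^{V_i}\le e^{-k/4}\rho_i^J$. Integrating against $Q^{\otimes N}$,

$$
\int F_M\mathbf 1_{\mathcal E}=\int F_M^{V_i}\mathbf 1_{\mathcal E}\le e^{-k/4}\int F_M^{V_i\setminus\{i\}}\rho_i^J\le e^{-k/4}\int F_M.
$$

Use (5) and $\sum_MF_M\le1$. Outside $\mathsf P$-mass $e^{-k/5}$, every member of $H$ is pivotal.

Next let $\ell_0=\lceil4S/k\rceil+4$. Fix $M,J$ and a set $E\subseteq[N]\setminus J$ of size $\ell_0$. Then $\int\prod_{i\in E}\rho_i^{V_i}\le1$. To see this, integrate the blocks $y_i$, $i\in E$, in increasing order: an erased block does not occur in any later factor. So all members of $E$ are pivotal with $Q^{\otimes N}$-probability at most $e^{-k\ell_0/4}\le e^{-S-k}$. Summing over $M,J,E$ in (5) shows that, outside $\mathsf P$-mass $e^{-k/2}$, fewer than $\ell_0$ pivotal indices are erased.

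**Step 4: Pivotal indices cannot avoid erasure.** Let $\mathbf G$ be the $N\times k$ matrix of the blocks $g_j$. Under $Q^{\otimes N}$, its singular values lie within $\sqrt N+x$ of $\sqrt k$ except with probability $2e^{-x^2/2}$ (Davidson & Szarek, 2001). Take $x=\sqrt{6\Lambda}$. By (5), the exceptional event has $\mathsf P$-mass at most $e^{-2\Lambda}$.

Outside it, condition on $M$, $z$ and all of the secret except $u_j$. For uniform $u_j$, the vector $\mathbf t=\mathbf Gu_j$ has density

$$
\varrho(\mathbf t)\propto\big(1-\mathbf t^\top(\mathbf G\mathbf G^\top)^{-1}\mathbf t\big)_+^{(k-N-2)/2}.
$$

We have $\|k(\mathbf G\mathbf G^\top)^{-1}-I_N\|=O(\sqrt{\Lambda/k})$ and $N\le2k^{1-4\lambda}$. Expanding the logarithm for $\|\mathbf t\|_\infty\le2m$ gives

$$
\log\varrho(\mathbf t)=\text{const}-\tfrac12\|\mathbf t\|_2^2+O(\Delta),\qquad\Delta=m^4k^{1-6\lambda}.
$$

Let $\mathbf o$ and $\mathbf s$ collect the variables $o_j$ and $s_j$ of the $N$ units. The conditional density of $(J,\mathbf s)$ is proportional to

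$$
\varrho(\mathbf s-\mathbf o)\prod_{i\notin J}f_i^0(\mathbf s_i)\prod_{i\in J}f_i^1(\mathbf s_i).
$$

It is therefore at most $e^{O(\Delta)}$ times the density of a product law whose $i$th factor is tilted by $\exp(\mathbf s_i\mathbf o_i-\mathbf s_i^2/2)$. This tilt lies in $[e^{-1},e]$. Under the product law, units are thus erased independently, each with probability at least $1/(15m)$.

Reveal the erasures in order. Let $a$ count the pivotal indices so far, and let $a'$ count those that are erased. Pivotality depends only on earlier erasures, so $2^{-a'}(1-\frac1{30m})^{-a}$ is a supermartingale under the product law. The true conditional probability of ending with $a>\ell$ and $a'<\ell_0$ is at most

$$
e^{O(\Delta)}\,2^{\ell_0}\,e^{-\ell/(30m)}\le e^{-m},
$$

because (2) gives $\Delta+\ell_0+m=o(\ell/m)$. Together with Step 3, this proves (i).

**Step 5: Removing the other units.** Fix $M,J$ and $I\subseteq J$. Neither $H$ nor $L^0$ involves the blocks $y_i$ of erased units, so integrate those blocks out. On $\{H=I\}$, the density becomes

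$$
G\prod_{i\notin J}L^0(z_i)\prod_{i\in J}L^1(z_i),\qquad G=F_M^J\,\mathbf 1\{H=I\}.
$$

The function $G$ does not depend on the remaining secret. For $0\le i\le N$, replace $L^1$ by $\bar L$ at all indices in $(J\setminus I)\cap[i]$. Sum over $J$, and let $\mu_i^\omega$ be the resulting marginal on $(M,I,z_I)$.

To compare $\mu_i^\omega$ with $\mu_{i-1}^\omega$, let $\Gamma(\omega)$ be any indicator function. Consider a term with $i\in J\setminus I$. Fix all variables except $u_{j+1}$ and $y_i$, and let $W\le B^N$ be the product of the other likelihood factors. Since $i\notin I$, we have $G\le e^{k/2}F_M^{J\setminus\{i\}}$.

Apply Lemma 4.3 to each translate of $\chi$, with

$$
\alpha=\pm\Gamma W/B^N,\qquad\beta=G\big/\big(e^{k/2}F_M^{J\setminus\{i\}}\big),
$$

where the sign is that of $\mathbb E_{y_i}[G(L^1-\bar L)]$. The two facts in Step 1 give

$$
\begin{aligned}
\mathbb E_{u_{j+1}}\Big[\Gamma W\,\big|\mathbb E_{y_i}G(L^1-\bar L)\big|\Big]
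&\le8mc\,e^{-3m}\big(\mathbb E[\Gamma W]+B^Ne^{-k}\big)\big(\mathbb EG+e^{-k/2}F_M^{J\setminus\{i\}}\big)\\
&\le8me^{-2m}\,\mathbb E[\Gamma WGL^1]+3B^{N+1}e^{-k/2}F_M^{J\setminus\{i\}}.
\end{aligned}
$$

Integrate the other variables and sum over $M,J,I$. Since $\sum_MF_M^{J\setminus\{i\}}\le1$,

$$
\mathbb E_\omega\big[\Gamma\,\|\mu_i^\omega-\mu_{i-1}^\omega\|\big]\le8me^{-2m}\,\mathbb E_\omega\big[\Gamma\,\|\mu_{i-1}^\omega\|\big]+e^{-k/3}.
$$

Take $\Gamma$ to indicate the failure of

$$
\|\mu_i^\omega-\mu_{i-1}^\omega\|\le8me^{-2m}\|\mu_{i-1}^\omega\|+e^{-k/7}.
$$

It follows that this inequality fails with probability at most $e^{-k/7}$. Iterating over $i$ shows that, outside probability $e^{-k/8}$,

$$
\|\mu_N^\omega-\mu_0^\omega\|\le e^{-m}\|\mathsf P^\omega\|+e^{-k/8}.
$$

The density of $\mu_N^\omega$ is $F'_{M,I}(z_I)\prod_{i\in I}L^1(z_i)$, where $F'$ uses only $u_1,\dots,u_{j+1}$. Apply to both measures the kernel that draws $Z_i^{(j+2)}$ given $z_i$, non-erasure and $\omega$, independently for $i\in I$. This cannot increase their distance, and it sends $\mu_0^\omega$ to the law in (ii). It sends $\mu_N^\omega$ to a measure whose density relative to $(P_{j+2}^\omega)^{\otimes I}$ is

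$$
\mathbb E\big[F'_{M,I}(Z_I^{(j)})\,\mathbf 1\{I\subseteq J\}\,\big|\,Z_I^{(j+2)}\big].
$$

The two transitions in this expectation use only $u_j$ and $u_{j+1}$. This is the required coreset form. $\square$

## D. Proof of Proposition 4.6

Add ignored leaves so that the tree is complete with $n=K^R=e^{o(m)}$ leaves. By Lemma 4.2, replacing the data by those of the chain changes the success probability by $o(1)$. Fix the scheme's randomness and the independent control outcomes. Every message $M_v$ is then a function of level-$1$ units.

Call the nodes at height $r\log_2K$ the *stage-$r$ nodes*, for $0\le r\le R$. Add one node of stage $R+1$ above the root, whose message is the output bit.

**Invariant.** Put $\delta_0=0$ and $\delta_{r+1}=4K\delta_r+6e^{-m}$. By (2), $K\delta_{R+1}\le e^{-m+o(m)}$. For each stage-$r$ node $v$, with $j=2r+1$, we construct a failure event and a set $H_v$ of at most $\ell$ leaves below $v$ such that:

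(a) Both are determined by $\omega$, the level-$j$ units below $v$, and the subsequent transitions of those units down to level $1$.

(b) For every $\omega$ outside a common exceptional set, the law of $(M_v,H_v,Z_{H_v}^{(j)})$, restricted to non-failure, is within $\delta_r$ of a level-$j$ coreset form. This form satisfies $\sum_MF_{M,I}\le1$ for each $I$, and vanishes for $|I|>\ell$.

For a leaf, take $H_v=\{v\}$ and no failure.

**Merging.** Let $v$ have stage $r+1$, and let $I$ be the union of the sets of its stage-$r$ descendants. Then $|I|\le K\ell$, and $I$ has at most $(n+1)^{K\ell}\le e^{\Lambda/2}$ possible values. Declare failure if a descendant fails or if a unit in $I$ has $|o_j|>m$.

The descendants are independent given $\omega$. Multiply their coreset forms, sum over the message tuples that produce each value of $M_v$, and restrict to $|o_j|\le m$. This gives a level-$j$ coreset form $\nu^\omega$ with $\sum_MF_{M,I}\le1$. For non-exceptional $\omega$, its distance from the true restricted law is at most $(1+\delta_r)^K-1\le2K\delta_r$, so $\|\nu^\omega\|\le2$. For every $\omega$, we have $\|\nu^\omega\|\le e^{\Lambda/2}$.

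**Extracting.** Apply Lemma 4.5 for each $I$, and evaluate its rule $H$ on the actual message, units and erasures. Declare failure if $|H|>\ell$, or, at stage $R+1$, if $H\ne\emptyset$. Otherwise put $H_v=H$. This preserves (a).

By (a) for the descendants and the Markov property, the true law and $\nu^\omega$ give the same conditional distribution to the level-$j$ erasures and level-$(j+2)$ units, given $(M_v,I,Z_I^{(j)})$. Extraction therefore does not increase their distance. Sum Lemma 4.5(ii) over $I$ and discard the failed values of $H$. The result is a level-$(j+2)$ coreset form $F'$ within $2K\delta_r+3e^{-m}$ of the new restricted law.

The exceptional sets from all nodes and all $I$ have total probability at most $3ne^{\Lambda/2}e^{-k/8}\le e^{-k/9}$.

**Normalizing.** Fix a value $I'$ of $H_v$. Relative to $(P_{j+2}^\omega)^{\otimes I'}$, the true densities $f_{M,I'}$ are conditional probabilities of disjoint events, so $\sum_Mf_{M,I'}\le1$. Divide $F'_{M,I'}$ by $\max\{1,\sum_MF'_{M,I'}\}$. Summed over $M$, the pointwise change is

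$$
\Big(\sum_MF'_{M,I'}-1\Big)_+\le\sum_M|F'_{M,I'}-f_{M,I'}|.
$$

The error at most doubles, which proves (b) with $\delta_{r+1}$.

**Failure probability.** The bounds on $\|\nu^\omega\|$ give $\mathbb E_\omega\|\nu^\omega\|\le2+e^{\Lambda/2-k/9}\le3$. Sum Lemma 4.5(i) over $I$ and use the Gaussian tail of $o_j$. A new failure occurs at $v$ with probability at most

$$
ne^{-m}+e^{-k/9}+2K\delta_r+3e^{-m}+e^{-\Lambda/2}\le e^{-m+o(m)}.
$$

Hence the probability of any failure in the tree is $o(1)$.

At the final node, non-failure means $H_v=\emptyset$. Up to an average error of $o(1)$, the law of the output given $\omega$ is then $F_{M,\emptyset}(u_1,\dots,u_D)$. This does not depend on $b$ and has total mass at most one. The success probability is at most $1/2+o(1)$. $\square$

## E. Proof of Proposition 4.7

**(i)** For each arm $a$, run projected online gradient descent on the radius-$B$ ball. Start at zero, use step size $B/\sqrt n$, and take as loss the log loss multiplied by $\mathbf 1\{A_t=a\}$. These losses are convex and $1$-Lipschitz, so the regret is at most $B\sqrt n$ (Zinkevich, 2003). Rounding each iterate toward zero, by at most $n^{-2}$ in norm, adds $O(1)$ to the regret.

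Let $\theta_{a,t}$ be the iterate before unit $t$ arrives. Its expected excess loss is a Bernoulli Kullback–Leibler divergence weighted by $\Pr(A_t=a\mid X_t)\ge1/4$. Pinsker's inequality gives

$$
\frac1n\sum_t\mathbb E\big(\sigma(\langle\theta_{a,t},X_t\rangle)-r_a(X_t)\big)^2=O(B/\sqrt n).
$$

Output the average of $\sigma(\langle\theta_{1,t},X_t\rangle)-\sigma(\langle\theta_{0,t},X_t\rangle)$, rounding each term to precision $1/n$. Cauchy–Schwarz and the $O(n^{-1/2})$ sampling error give the claim.

**(ii)** Round covariates to within $1/(Bv)$ in norm. Merge by concatenating and keeping the first $v$ units. At the root, choose for each arm weights $w\in[0,4]^v$ that minimize

$$
\sup_{\|\theta\|_2\le B}\Big|\frac1v\sum_i\big(w_i\mathbf 1\{A_i=a\}-1\big)\sigma(\langle\theta,X_i\rangle)\Big|.
$$

Rounding changes this objective by $O(1/v)$. The true inverse propensity weights are feasible. Hoeffding's inequality on a $1/v$-net of size $(3Bv)^d$ bounds their expected objective by $O(\sqrt{d\log(Bv)/v})$.

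Estimate $\mathbb Er_a(X)$ by $v^{-1}\sum_iw_i\mathbf 1\{A_i=a\}Y_i$. The weights are bounded and do not use outcomes, so the outcome noise contributes $O(v^{-1/2})$. The sampling error has the same order. $\square$

## F. Proof of Corollary 4.9

The treated law of $\widetilde P^\omega$ is logistic. Its logits have magnitude at least $m$, so its optimal loss is $o(1)$.

Replace each leaf of the learner by a block of $m$ units that passes up the learner's leaf message for its first treated unit. All blocks contain a treated unit with probability $1-o(1)$. Attach at the root a subtree carrying $m$ fresh units, rounded to within $1/(Bm)$. These fit in $d^{2-\gamma}$ bits. The depth grows by $O(\log m)$, so Proposition 4.6 still applies.

Let $v(X)=\sigma(\langle\hat\theta,X\rangle)$. Let $v_\pm$ be its mean given that there is no stop and that $o_{D+1}$ has sign $\pm$. These means are the same in both arms. Stops have probability $o(1)$, so

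$$
\begin{aligned}
\Delta_1&:=\mathbb E[v\mid A=1,Y=1]-\mathbb E[v\mid A=1,Y=0]=v_+-v_-+o(1),\\
\Delta_2&:=\mathbb E[v\mid A=0]-\mathbb E[v\mid A=1]=\tfrac b4(v_+-v_-)+o(1).
\end{aligned}
$$

With probability $1-o(1)$, the fresh units estimate both quantities to within $o(1)$. Output the sign of $\hat\Delta_2$ if $\hat\Delta_1\ge\delta/2$, and a random sign otherwise. The first case produces a wrong answer with probability $o(1)$.

If the loss of $\hat\theta$ is at most $\log2-\delta$, Jensen's inequality gives $(1+\Delta_1)/2\ge e^\delta/2-o(1)$. Thus $\Delta_1\ge\delta-o(1)$, and the first case applies. If this loss is achieved with probability $p$, averaged over $\omega$, we recover $b$ with probability at least $1/2+p/2-o(1)$. Proposition 4.6 forces $p=o(1)$, and some fixed $\omega$ gives the required law. $\square$

The same block construction supplies either treated or control units to any prescribed leaf. Drawing the two arm sizes with shared randomness therefore simulates a scheme with one tree per arm, at an additional depth of $O(\log m)$. This proves the remark in Section 4.4.
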